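# Optimal Information-Theoretic Generalization Bounds for VAEs: Removing the Square Root

Claude

*Autonomous unpublished manuscript*

## Abstract

Futami & Fujisawa (2026) bound the generalization error of a variational autoencoder (VAE), for any decoder, by a quantity of order $n^{-1/2}+\sqrt J$. Here $J$ is the leave-one-out conditional mutual information of the encoder and the latent variables (LVs). We improve this to $n^{-1/2}+J/\log n$, with the same $J$ and no additional assumption. We then replace the information in all $n$ LVs by the information $B$ in the single held-out LV. If $A$ denotes the information in the encoder parameters, the resulting bound has order
$$n^{-1/2}+A+\sqrt{A\min\{B,1\}}+B/\log n .$$
It tends to zero for fixed informative encoders with a finite KL term, for which the earlier bound diverges. Gaussian VAEs with one-dimensional data and LVs show that both rates are optimal up to absolute constants, at every sample size and every information level. The upper bounds also hold layer by layer for hierarchical VAEs.

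## 1. Introduction

A VAE (Kingma & Welling, 2014) compresses its input into a random LV and reconstructs the input from it. The decoder sees the input only through this LV, so one may hope to control generalization through the encoder alone. Information-theoretic (IT) analysis has produced such bounds for classifiers (Sefidgaran et al., 2023) and for vector-quantized VAEs (Futami & Fujisawa, 2025).

For continuous LVs, the strongest result of this type that we know is Theorem 2 of Futami & Fujisawa (2026). It uses the leave-one-out conditional mutual information (LOO-CMI) of Haghifam et al. (2022) and Rammal et al. (2022). Its main term is the square root of the information $J$ that the encoder and the LVs carry about the index of the held-out sample.

Two questions remain. The first is whether the square root is necessary. Bounds linear in the information usually require a small training loss, which a noisy bottleneck often prevents. The second is whether $J$ is the right quantity, since, as we show, it grows like $\log n$ even for an encoder that is never trained.

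We answer both questions, and make three contributions. First, we **replace $\sqrt J$ by $J/\log n$**, with no condition on the training loss (Theorem 2).

Second, we give a bound with explicit constants that uses **only the held-out LV** (Theorem 3). In it, encoder information and latent information interact through their product. For $n\ge300$ it is at most the earlier bound whenever that bound is non-vacuous.

Third, we prove **matching lower bounds** for both results (Theorem 4).

*Table 1. Orders of LOO-CMI bounds for data of unit diameter. The quantities are defined in Section 2.3 and satisfy $A+B\le J\le\log n$.*

| Study | Bound | Decoder-independent | Training loss |
|---|---|---|---|
| Rammal et al. (2022) | $\sqrt{I(W;U\mid X^n)}$ | No | Arbitrary |
| Haghifam et al. (2022) | $I(W;U\mid X^n)/\log n$ | No | Zero |
| Futami & Fujisawa (2026) | $n^{-1/2}+\sqrt J$ | Yes | Arbitrary |
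| **Theorem 2 (optimal)** | $n^{-1/2}+J/\log n$ | Yes | Arbitrary |
| **Theorem 3 (optimal)** | $n^{-1/2}+A+\sqrt{A\min\{B,1\}}+B/\log n$ | Yes | Arbitrary |

## 2. Background

We describe the model in Section 2.1, the generalization error in Section 2.2, and the bound to be improved in Section 2.3.

**Notations:** Throughout, $n\ge3$, $m:=n-1$ and $[n]:=\{1,\dots,n\}$. Logarithms are natural, $x_+:=\max\{x,0\}$, and $\mathrm{TV}(p,q):=\frac12\int|p-q|$. The letters $c$ and $C$ denote positive absolute constants.

### 2.1. Variational Autoencoder

Data are drawn from a distribution $\mathcal D$ on $\mathcal X\subset\mathbb R^d$. An encoder with parameter $\phi$ maps $x$ to an LV $Z\sim q(\cdot\mid\phi,x)$. A decoder with parameter $\theta$ maps $Z$ to a reconstruction $\hat X\in\mathcal X$. The decoder may be any measurable map $g_\theta$, or any Markov kernel.

**Assumption 1.** *For all $x,x'\in\mathcal X$, $\|x-x'\|^2\le\Delta$.*

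**Assumption 2.** *The encoder has a jointly measurable, strictly positive density $q(z\mid\phi,x)$ with respect to a fixed $\sigma$-finite measure.*

Every Gaussian encoder $\mathcal N(\mu_\phi(x),\mathrm{diag}(\sigma^2_\phi(x)))$ with positive variances satisfies Assumption 2. Our assumptions therefore cover the setting of Futami & Fujisawa (2026).

### 2.2. Generalization based on Reconstruction Loss

Let $X^n=(X_1,\dots,X_n)$ be i.i.d. from $\mathcal D$, and let $U$ be uniform on $[n]$ and independent of $X^n$. The training sequence $S$ is $X^n$ with $X_U$ deleted. An arbitrary randomized algorithm maps $S$ to $W=(\phi,\theta)$. Then $U$, $X_U$ and $(S,W)$ are mutually independent. With $\ell_0(W,x):=\mathbb E[\|x-\hat X\|^2\mid W,x]$, define
$$\mathrm{gen}(n,\mathcal D):=\Big|\mathbb E\Big[\ell_0(W,X_U)-\frac1m\sum_{i\ne U}\ell_0(W,X_i)\Big]\Big|\le\Delta .$$

### 2.3. Information-Theoretic Analysis over LOO Settings

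Write $q_i:=q(\cdot\mid\phi,X_i)$, and draw $Z_i\sim q_i$ conditionally independently. As in Appendix C.2 of Futami & Fujisawa (2026), the latent vector lists the test LV first and the training LVs after it:
$$Z^n:=(Z_U,Z_1,\dots,Z_{U-1},Z_{U+1},\dots,Z_n).\tag{1}$$
Define
$$A:=I(\phi;U\mid X^n),\qquad B:=I(Z_U;U\mid\phi,X^n),\qquad J:=A+I(Z^n;U\mid\phi,X^n).$$
By data processing and the chain rule, $A+B\le J=I(\phi,Z^n;U\mid X^n)\le\log n$.

**Theorem 1** (Futami & Fujisawa, 2026, Theorem 2)**.** *For a Gaussian VAE under Assumption 1,*
$$\mathrm{gen}(n,\mathcal D)\le\frac{\Delta}{\sqrt m}+\frac{3n\Delta}{\sqrt2\,m}\sqrt J .$$

We use this statement only for comparison.

**Remark 1.** The ordering in (1) matters. If the LVs are listed as $(Z_1,\dots,Z_n)$, as in Appendix I.2.2 of that paper, the latent CMI is identically zero. Theorem 1 cannot hold under that reading, because Example 2 in our Appendix E can have $A=0$ and error at least $\Delta/4$ for every $n$.

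## 3. Analysis of VAEs

Section 3.1 states the upper bounds, and Section 3.2 shows that they are optimal. Section 3.3 outlines the argument.

### 3.1. The Role of the Encoder and LVs in Generalization

Our first result uses the same information terms as Theorem 1.

**Theorem 2.** *Under Assumptions 1 and 2,*
$$\mathrm{gen}(n,\mathcal D)\le\frac{\Delta}{\sqrt m}+C\Delta\left(\frac{I(Z^n;U\mid\phi,X^n)+I(\phi;U\mid X^n)}{\log n}+\frac{\log n}{n^{3/5}}\right).$$
*One may take $C=240$.*

The proof is in Appendix D. The last term is $o(n^{-1/2})$, so the bound has order $\Delta(n^{-1/2}+J/\log n)$. Since $J\le\log n$, the ratio of $\sqrt J$ to $J/\log n$ is always at least $\sqrt{\log n}$. The gain is polynomial when $J$ is polynomially small. For example, at $J=n^{-1/2}$ the rate improves from $n^{-1/4}$ to $n^{-1/2}$.

The same proof reveals a weakness of $J$ itself.

**Proposition 1.** *Fix $\mathcal D$ and an encoder $\phi$ that depends on neither the data nor $n$. For independent $X,X'\sim\mathcal D$, put $h_*:=1-\mathbb E\int\sqrt{q(z\mid\phi,X)\,q(z\mid\phi,X')}\,dz$. Then $\liminf_{n\to\infty}J/\log n\ge h_*/40$.*

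We have $h_*>0$ unless the LV is independent of the input. For every fixed informative encoder, therefore, Theorem 1 diverges and Theorem 2 does not tend to zero. The cause is that deleting $X_U$ shifts all later LVs by one position, and the start of this shift can be detected.

Our second result avoids this effect. Let
$$\bar q:=\frac1n\sum_{i=1}^nq_i,\qquad K:=\mathbb E\,\mathrm{KL}(q_U\|\bar q).$$

**Theorem 3.** *Under Assumptions 1 and 2, we have $K\le A+B$ and*
$$\frac{\mathrm{gen}(n,\mathcal D)}{\Delta}\le\frac1{\sqrt m}+A+\frac nm\sqrt{A\min\{K,2\}}+\frac{5K}{\log n}+8\sqrt{\frac{A+K}{m}}.\tag{2}$$
*Consequently,*
$$\mathrm{gen}(n,\mathcal D)\le C\Delta\left(\frac1{\sqrt n}+A+\sqrt{A\min\{B,1\}}+\frac{B}{\log n}\right).\tag{3}$$

The proof is in Appendix C. The product term shows that encoder overfitting costs $\sqrt A$ only to the extent that the LVs are informative. When $B\le A$, the cost is linear in $A$.

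**Comparison of constants.** If the bound of Theorem 1 is at most $\Delta$, then $\sqrt J\le\sqrt2/3$. Since $A,K\le J$, the last four terms of (2) then sum to at most
$$\Big[\Big(1+\frac nm+\frac5{\log n}\Big)\frac{\sqrt2}3+8\sqrt{\frac2m}\Big]\sqrt J .$$
For $n\ge300$ the bracket is below $2.02<3/\sqrt2$. In this range, (2) implies Theorem 1, including its constants.

**Relation to the KL regularizer.** The variational formula for mutual information gives $B\le R:=\mathbb E\,\mathrm{KL}(q_U\|\mathcal N(0,I))$, the test value of the usual VAE regularizer. The error therefore vanishes, for every decoder, when $A\to0$ and $R=o(\log n)$. This includes the encoders of Proposition 1 with $R<\infty$.

**Evaluating the latent term.** The quantity $K=\mathbb E\log(q_U(Z_U)/\bar q(Z_U))$ is a held-out version of the InfoNCE score with known encoder density (Poole et al., 2019). One held-out point gives an unbiased estimate of it from $n$ density evaluations.

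### 3.2. Optimality

**Theorem 4.** *Let $n\ge3$ and $\Delta>0$. In each case below there exist a distribution, a Gaussian VAE and a learning algorithm satisfying Assumptions 1 and 2 with the stated properties.*

1. *For any $j\ge0$: the data and LVs are one-dimensional, $J\le j$, and*
$$\mathrm{gen}(n,\mathcal D)\ge c\Delta\min\{1,\ n^{-1/2}+j/\log n\}.$$
2. *For any $a,b\ge0$: the data and LVs are one-dimensional, $A\le a$, $B\le b$, and*
$$\mathrm{gen}(n,\mathcal D)\ge c\Delta\min\big\{1,\ n^{-1/2}+a+\sqrt{a\min\{b,1\}}+b/\log n\big\}.$$
3. *For any data dimension $d$: $J=0$ and $\mathrm{gen}(n,\mathcal D)\ge\Delta(m^{-1/2}-d^{-1/2})$.*

The proof is in Appendix E. Together with the trivial bound $\Delta$, Theorem 2 and (3) are thus the best possible bounds in terms of $(n,J)$ and $(n,A,B)$ respectively, up to absolute constants. Part 3 shows that the coefficient $1$ of $\Delta/\sqrt m$ cannot be lowered.

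### 3.3. Stable-decoder argument

Both upper bounds follow from one inequality. Put
$$p_u:=\Pr(U=u\mid\phi,X^n),\qquad t_i:=\mathrm{TV}(q_i,\bar q),\qquad \Omega:=\mathbb E\sum_{u=1}^n\Big|p_u-\frac1n\Big|\,t_u .$$

**Proposition 2.** *Under Assumptions 1 and 2,*
$$\frac{\mathrm{gen}(n,\mathcal D)}\Delta\le\frac1{\sqrt m}+\frac nm\,\Omega+\frac{5K}{\log n}+8\sqrt{\frac{A+K}m}.$$

**Key technical challenge.** Given $(\phi,X^n)$, the trained decoder may depend arbitrarily on $U$, and none of $A$, $B$ and $J$ measures this dependence. We remove it by changing the decoder. No discretization of the LVs is needed.

**Proof outline. Step 1 (Regularization):** We replace the trained decoder by a randomized one that maximizes the gap minus a quadratic penalty.

**Step 2 (Stability):** We compare it with a version computed from all $n$ samples, which does not depend on $U$. The two differ substantially only where $q_U/\bar q$ is of order $\sqrt n$ or more. This produces the term $K/\log n$.

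**Step 3 (Centering):** We split each encoder distribution into the aggregate posterior and a deviation. The aggregate part and the penalty together cost at most $1/\sqrt m$. The deviation changes the loss of sample $i$ by at most $t_i$, which produces $\Omega$.

**Step 4 (Bounding $\Omega$):** A variance-sensitive change of measure gives Theorem 3. For Theorem 2, we treat $U$ as a change point in $Z^n$. Outside an event of probability $O(J/\log n)$, the encoder distributions must then be polynomially close to one another.

Steps 1–3 are carried out in Appendix B, and Step 4 in Appendices C and D.

## 4. Analysis of Hierarchical VAEs

Consider a chain $x\to Z^{(1)}\to\dots\to Z^{(L)}\to\hat X\in\mathcal X$. Layer $l$ is conditionally Gaussian with positive variances and has parameter $\phi_l$. Define $A_l$, $B_l$ and $J_l$ as in Section 2.3, with $\phi_{1:l}=(\phi_1,\dots,\phi_l)$ in place of $\phi$ and $Z^{(l)}$ in place of $Z$.

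**Corollary 1.** *Under Assumption 1,*
$$\mathrm{gen}(n,\mathcal D)\le C\Delta\left(\frac1{\sqrt n}+\min_{l\in[L]}\min\Big\{\frac{J_l}{\log n},\ A_l+\sqrt{A_l\min\{B_l,1\}}+\frac{B_l}{\log n}\Big\}\right).$$

*Proof.* Fix $l$. Given the input and $\phi_{1:l}$, the law of $Z^{(l)}$ is a mixture of nondegenerate Gaussians, so it satisfies Assumption 2. The remaining layers form a stochastic decoder. Apply Theorems 2 and 3. $\square$

The corresponding rate in Theorem 3 of Futami & Fujisawa (2026) is $n^{-1/2}+\min_l\sqrt{J_l}$.

## 5. Discussion and Related Work

The closest work is Futami & Fujisawa (2026), from which we take the setting and the information terms. Their proof also exploits the inner-product structure of the squared loss, and our Lemma 1(a) is their KL decomposition. Chen et al. (2025) bound a generation gap for VAEs using an additional information term for the generator. Lu et al. (2026) sharpen CMI bounds through a general hold-out construction. Their information terms involve the whole hypothesis, its predictions or its losses, and hence the decoder.

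Fast rates are known when the training loss is small (Steinke & Zakynthinou, 2020; Hellström & Durisi, 2022; Sefidgaran et al., 2025). In particular, Haghifam et al. (2022) bound the risk of an interpolating algorithm by its evaluated LOO-CMI divided by $\log n$. Theorem 2 has the same normalization, but allows any training loss and ignores the decoder.

Several of our tools have precedents. That strongly convex regularization gives stability is due to Bousquet & Elisseeff (2002). We apply this idea to an auxiliary maximizer of the gap, not to the learner. Splitting a likelihood ratio at a threshold is standard in soft covering (Hayashi, 2006; Cuff, 2013). For a fixed Gaussian encoder, our problem is closely related to the convergence of smoothed empirical measures (Goldfeld et al., 2020). The change of measure in Appendix C is of the variance-aware type used by Talebi & Maillard (2018).

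## 6. Conclusion and Limitations

We determined, up to absolute constants, the best decoder-independent bound on the reconstruction gap in terms of the LOO-CMI of the encoder and LVs. We did so both for the full latent vector and for the held-out LV alone.

The results concern expectations of a bounded squared loss, and do not cover the full ELBO or fractional test splits. Like Theorem 1, they are uninformative when the encoder parameters identify the held-out sample, as can happen under deterministic training. The constant in Theorem 2 is large, so (2) is the form suited to numerical use. Finally, the lower bounds are worst-case constructions with measurable encoders and decoders, and do not describe typical trained networks.

## A. Auxiliary Lemma

By rescaling, we take $\Delta=1$ in all appendices. Integrals without a stated measure are over the latent space. Let $k(\rho):=\rho\log\rho-\rho+1\ge0$. Then
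$$A=\mathbb E\,\mathrm{KL}(p\|\mathrm{Unif}[n])=\mathbb E\,\frac1n\sum_uk(np_u).$$
Pinsker's and Jensen's inequalities, together with $\bar q\ge q_i/n$, give
$$\mathbb E\,\mathrm{TV}(p,\mathrm{Unif}[n])\le\sqrt{A/2},\qquad\mathbb E\,t_U^2\le K/2,\qquad t_i\le m/n.\tag{4}$$

**Lemma 1.**

*(a) Let $Q_1,\dots,Q_n$ be laws determined by $(\phi,X^n)$, with average $\bar Q$. If $Y$ has law $Q_U$ given $(U,\phi,X^n)$, then $\mathbb E\,\mathrm{KL}(Q_U\|\bar Q)\le I(Y;U\mid\phi,X^n)+A$.*

*(b) For $\rho\ge0$, $|\rho-1|\le\sqrt{2\rho k(\rho)}+k(\rho)$.*

*(c) For $x\ge0$ and $T>0$, $x\min\{1,x/T\}\le2k(1+x)/\log(1+T)$.*

*Proof.* (a) With $Q_p:=\sum_up_uQ_u$,
$$\sum_up_u\mathrm{KL}(Q_u\|\bar Q)=\sum_up_u\mathrm{KL}(Q_u\|Q_p)+\mathrm{KL}(Q_p\|\bar Q).$$
By data processing, the last term is at most $\mathrm{KL}(p\|\mathrm{Unif}[n])$. Take expectations.

(b) If $\rho\ge1$, then $k''\ge1/\rho$ on $[1,\rho]$, so $k(\rho)\ge(\rho-1)^2/(2\rho)$. If $\rho\le1$, then $1-\rho-k(\rho)=-\rho\log\rho$, so it suffices to show $2k(\rho)-\rho\log^2\rho\ge0$. This function vanishes at $1$ and has derivative $-\log^2\rho\le0$.

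(c) The inequality $\log(1+x)\ge2x/(2+x)$ gives $k(1+x)\ge\frac x2\log(1+x)$. Concavity and monotonicity give $\log(1+x)\ge\min\{1,x/T\}\log(1+T)$. $\square$

## B. Proof of Proposition 2

For $y=(y_1,\dots,y_n)$, write
$$\Gamma(y_i):=y_U-\frac1m\sum_{i\ne U}y_i=\frac nm\Big(y_U-\frac1n\sum_iy_i\Big).$$
If $y$ is a bounded function of $(\phi,X^n)$, then
$$\mathbb E\,\Gamma(y_i)=\frac nm\,\mathbb E\sum_u\Big(p_u-\frac1n\Big)y_u.\tag{5}$$

### B.1. An affine representation of decoders

By Jung's theorem, a subset of $\mathbb R^d$ of diameter at most $1$ lies in a closed ball of radius $1/\sqrt2$. Translate so that this ball is centered at the origin. Set
$$\Phi(x):=(\sqrt2x,\tfrac12),\qquad\Psi(y):=(-\sqrt2y,\,2\|y\|^2-1),\qquad\alpha(x):=\|x\|^2+\tfrac12 .$$
Then $\|x-y\|^2=\alpha(x)+\langle\Phi(x),\Psi(y)\rangle$. With $v=2\|y\|^2\in[0,1]$, we have $\|\Psi(y)\|^2=1-v+v^2\le1$.

Let $\mathcal C$ be the closed convex hull of $\Psi(\mathcal X)$, and put $\Lambda(x,\psi):=\alpha(x)+\langle\Phi(x),\psi\rangle$. For $x\in\mathcal X$, $\psi\in\mathcal C$ and $X\sim\mathcal D$,
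$$0\le\Lambda(x,\psi)\le1,\qquad\|\psi\|\le1,\qquad\|\Phi(x)\|^2\le\tfrac54,\qquad\mathbb E\|\Phi(X)-\mathbb E\Phi(X)\|^2\le1.\tag{6}$$

For a $\mathcal C$-valued function $\psi(z)$, define
$$G(\psi):=\mathbb E\,\Gamma\Big(\int\Lambda(X_i,\psi)\,q_i\Big).$$
The trained decoder corresponds to $\psi^*(z):=\mathbb E[\Psi(\hat X)\mid\theta,z]\in\mathcal C$, and $\mathrm{gen}(n,\mathcal D)=|G(\psi^*)|$.

Replacing $(\alpha,\Phi)$ by $(1-\alpha,-\Phi)$ preserves (6) and reverses the sign of $G$. Below we use only (6) and the affine form of $\Lambda$, so it suffices to bound $G(\psi^*)$ from above.

Define the following functions of $(S,\phi)$:
$$\nu:=\frac1m\sum_{i\ne U}q_i,\qquad M(z):=\int_{\mathcal X}\Phi(x)\,q(z\mid\phi,x)\,\mathcal D(dx)-\frac1m\sum_{i\ne U}\Phi(X_i)\,q_i(z).$$
The function $M$ is integrable. Since $X_U$ is independent of $(S,W)$ and $\mathbb E\,\Gamma(\alpha(X_i))=0$,
$$G(\psi)=\mathbb E\int\langle M,\psi\rangle\quad\text{whenever $\psi$ is determined by $(S,W)$.}\tag{7}$$

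### B.2. The regularized decoder

Let $\Pi$ be the Euclidean projection onto $\mathcal C$. It is $1$-Lipschitz, and a point $\psi\in\mathcal C$ equals $\Pi(y)$ exactly when
$$\langle y-\psi,\chi-\psi\rangle\le0\quad\text{for all }\chi\in\mathcal C.\tag{8}$$
From now on, let
$$\psi:=\Pi(\sqrt m\,M/\nu),\qquad s:=\Big(\mathbb E\int\|\psi\|^2\nu\Big)^{1/2}.$$
Taking $\chi=\psi^*(z)$ in (8) gives
$$\langle M,\psi^*-\psi\rangle\le\frac\nu{\sqrt m}\langle\psi,\psi^*-\psi\rangle\le\frac\nu{\sqrt m}\big(\|\psi\|-\|\psi\|^2\big).$$
By (7) and the Cauchy–Schwarz inequality,
$$G(\psi^*)\le G(\psi)+\frac{s-s^2}{\sqrt m}.\tag{9}$$

### B.3. Stability

Set
$$M':=M-\frac{\Phi(X_U)q_U}m,\qquad\nu':=\nu+\frac{q_U}m=\frac nm\bar q,\qquad\psi':=\Pi(\sqrt m\,M'/\nu').$$
The sums in $M'$ and $\nu'$ run over all $n$ samples. Hence $\psi'$ is a function of $(\phi,X^n)$ alone.

Write $r_i:=q_i/\bar q$ and $r:=r_U$, so that $\nu/\nu'=1-r/n$. By (8), $\psi=\Pi(y)$ implies $\psi=\Pi(\lambda y+(1-\lambda)\psi)$ for every $\lambda\ge0$. Taking $\lambda=\nu/\nu'$ gives
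$$\psi=\Pi\Big(\frac{\sqrt m\,M}{\nu'}+\frac rn\psi\Big).$$
Since $\Pi$ is $1$-Lipschitz and $(M-M')/\nu'=\Phi(X_U)\,r/n$,
$$\|\psi-\psi'\|\le\frac rn\Big(1+\frac{\sqrt{5m}}2\Big).$$

Put $T:=\frac23\sqrt m$. From $\sqrt{5m}/2\le(m+5)/4$ we get
$$\frac{\sqrt5}{2n}\Big(1+\frac{\sqrt{5m}}2\Big)\le\frac{6m+5}{4n\sqrt m}\le\frac1T .$$
Together with (6), this shows that for every $x\in\mathcal X$,
$$|\Lambda(x,\psi)-\Lambda(x,\psi')|\le\omega:=\min\{1,r/T\}.\tag{10}$$

### B.4. Decomposition of the gap

We have $G(\psi)=G_1+G_2+G_3+G_4$, where
$$\begin{aligned}
G_1&:=\mathbb E\,\Gamma\Big(\int\Lambda(X_i,\psi)\,\nu\Big),\\
G_2&:=\mathbb E\,\Gamma\Big(\int\Lambda(X_i,\psi)(\bar q-\nu)\Big),\\
G_3&:=\mathbb E\,\Gamma\Big(\int[\Lambda(X_i,\psi)-\Lambda(X_i,\psi')](q_i-\bar q)\Big),\\
G_4&:=\mathbb E\,\Gamma\Big(\int\Lambda(X_i,\psi')(q_i-\bar q)\Big).
\end{aligned}$$

**The term $G_1$.** Let $V:=\mathbb E\Phi(X)-\frac1m\sum_{i\ne U}\Phi(X_i)$. By (6), $\mathbb E\|V\|^2\le1/m$. The vector $\int\psi\nu$ is determined by $(S,\phi)$, so
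$$G_1=\mathbb E\Big\langle V,\int\psi\nu\Big\rangle\le\frac s{\sqrt m}.$$
Adding the last term of (9) gives at most $(2s-s^2)/\sqrt m\le1/\sqrt m$.

**The term $G_2$.** We have $\bar q-\nu=(q_U-\bar q)/m$ and $|\Gamma(\Lambda(X_i,\psi(z)))|\le1$. Since $m\ge2$,
$$G_2\le\frac{2\,\mathbb E t_U}m\le\frac{3\,\mathbb E t_U}{2\sqrt m}.$$

**The term $G_3$.** Let $H:=\frac1m\sum_{i\ne U}|r_i-1|$. By (10),
$$G_3\le\mathbb E\int\omega\,|r-1|\,\bar q+\mathbb E\int\omega H\bar q .$$

For the first integral, use $\omega\le1/T+\min\{1,(r-1)_+/T\}$, Lemma 1(c), and $\int k(r)\bar q=\mathrm{KL}(q_U\|\bar q)$. This gives
$$\mathbb E\int\omega\,|r-1|\,\bar q\le\frac{2\,\mathbb Et_U}T+\frac{2K}{\log(1+T)} .$$
By the weighted AM–GM inequality,
$$\tfrac43\sqrt m+\tfrac49m\ge(10/3)^{2/5}(20/27)^{3/5}m^{4/5}\ge m^{4/5}.$$
Thus $(1+T)^2\ge1+m^{4/5}\ge n^{4/5}$, and so $2/\log(1+T)\le5/\log n$.

For the second integral, note that the $r_i$ are nonnegative and average to $1$. Therefore $\sum_i|r_i-1|=2\sum_i(1-r_i)_+\le2m$, and $0\le H\le2$. With $t_S:=\frac1m\sum_{i\ne U}t_i$,
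$$\int\omega H\bar q\le\frac1T\int Hq_U\le\frac1T\Big(\int H\bar q+2t_U\Big)=\frac{2t_S+2t_U}T .$$
Since $0\le(n/m)t_i\le1$, (4) and (5) give $\mathbb Et_S-\mathbb Et_U=-\mathbb E\,\Gamma(t_i)\le\sqrt{A/2}$. Altogether,
$$G_3\le\frac{9\,\mathbb Et_U+3\sqrt{A/2}}{\sqrt m}+\frac{5K}{\log n}.$$
Using $\mathbb Et_U\le\sqrt{K/2}$ and the Cauchy–Schwarz inequality,
$$G_2+G_3\le\frac{10.5\sqrt K+3\sqrt A}{\sqrt{2m}}+\frac{5K}{\log n}\le8\sqrt{\frac{A+K}m}+\frac{5K}{\log n}.$$

**The term $G_4$.** The numbers $y_i:=\int\Lambda(X_i,\psi')(q_i-\bar q)$ are functions of $(\phi,X^n)$. They satisfy $|y_i|\le t_i$ because $0\le\Lambda\le1$. By (5), $G_4\le(n/m)\Omega$.

Substituting these estimates into (9) proves the proposition. $\square$

## C. Proof of Theorem 3

Lemma 1(a) with $Y=Z_U$ gives $K\le A+B$. Apply Lemma 1(b) with $\rho=np_u$, multiply by $t_u/n$, and sum over $u$. The Cauchy–Schwarz inequality and (4) yield
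$$\begin{aligned}
\Omega&\le\mathbb E\,\frac1n\sum_uk(np_u)\,t_u+\Big(2\,\mathbb E\,\frac1n\sum_uk(np_u)\Big)^{1/2}\Big(\mathbb E\sum_up_ut_u^2\Big)^{1/2}\\
&\le\frac mnA+\sqrt{A\min\{K,2\}} .
\end{aligned}$$
Proposition 2 now gives (2). Inequality (3) follows from $K\le A+B$, $\log n\ge1$, and
$$\sqrt{A\min\{A+B,2\}}\le A+\sqrt{2A\min\{B,1\}},\qquad\sqrt{\frac{A+K}m}\le\frac{A+K}{\log n}+\frac{\log n}{4m}.\qquad\square$$

## D. Proofs of Theorem 2 and Proposition 1

For $3\le n<16$ the right-hand side of Theorem 2 exceeds $1$, so assume $n\ge16$.

### D.1. The held-out index as a change point

For $j\in[m]$ put $h_j:=1-\int\sqrt{q_jq_{j+1}}\in[0,1]$. Put $h_j:=0$ for all other integers $j$.

**Lemma 2.** *There is an event $\mathcal E$ such that*
$$\Pr(\mathcal E)\le\frac{40J}{\log n},\qquad\mathbb E[h_U\mathbb 1_{\mathcal E^c}]\le140\,n^{-9/10}\log n .$$

*Proof.* Condition on $(\phi,X^n)$. Let $Q_u$ be the product density of $Z^n$ given $U=u$, and let $\bar Q:=\frac1n\sum_uQ_u$. Suppose $u\le j<v$. By (1), coordinate $j+1$ has density $q_{j+1}$ under $Q_u$ and density $q_j$ under $Q_v$. Hence
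$$\int\sqrt{Q_uQ_v}\le\prod_{j=u}^{v-1}(1-h_j)\le\exp\Big(-\sum_{j=u}^{v-1}h_j\Big).\tag{11}$$

Let $w:=\lceil n^{19/20}/16\rceil$. Call $u\in[n]$ *active* if both
$$\sum_{j=u}^{u+w-1}h_j\ge\log n\qquad\text{and}\qquad\sum_{j=u-w}^{u-1}h_j\ge\log n.\tag{12}$$
Call $u$ *heavy* if $np_u\ge e\,n^{1/20}$. Let $\mathcal E$ be the event that $U$ is active or heavy.

*Active indices.* Let $u$ be active. At most $2w-1\le n^{19/20}/4$ indices $v$ satisfy $|v-u|<w$. For every other $v$, (11) gives $\int\sqrt{Q_uQ_v}\le1/n$. Split $\bar Q$ into these two groups. Subadditivity of the square root, with Cauchy–Schwarz on the first group, gives
$$\int\sqrt{Q_u\bar Q}\le\sqrt{\frac{2w-1}n}+\frac1{\sqrt n}\le n^{-1/40}.$$
By Jensen's inequality,
$$\mathrm{KL}(Q_u\|\bar Q)\ge-2\log\int\sqrt{Q_u\bar Q}\ge\frac{\log n}{20}.$$
Lemma 1(a) gives $\mathbb E\,\mathrm{KL}(Q_U\|\bar Q)\le J$. Therefore $\Pr(U\text{ is active})\le20J/\log n$.

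*Heavy indices.* For heavy $u$, we have $k(np_u)\ge np_u(\log(np_u)-1)\ge np_u(\log n)/20$. Therefore $\Pr(U\text{ is heavy})\le20A/\log n$. This proves the first claim.

*Remaining indices.* Partition $[n]$ into $\lceil n/w\rceil\le17n^{1/20}$ intervals of at most $w$ integers, and fix one interval.

Consider the indices in it that violate the first inequality of (12). They all lie in the forward window of the smallest one, so their values $h_u$ sum to at most $\log n$.

Now consider those that violate the second inequality. All except the largest lie in the backward window of the largest, so their values $h_u$ sum to at most $\log n+1$.

Each interval thus contributes at most $3\log n$, and $\sum_{u\text{ not active}}h_u\le51n^{1/20}\log n$. An index that is not heavy has $p_u\le e\,n^{-19/20}$. Since $51e<140$, the second claim follows. $\square$

*Proof of Proposition 1.* For a fixed encoder, $\mathbb Eh_U=(m/n)h_*$. Lemma 2 bounds this by $40J/\log n+o(1)$. $\square$

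### D.2. Bounding $\Omega$

Let $\tau:=n^{-3/10}$. Put $d_j:=\mathrm{TV}(q_j,q_{j+1})$ for $j\in[m]$, and $d_n:=0$. The Hellinger bound $d_j^2\le2h_j$ gives $(d_j-\tau)_+\le d_j^2/(4\tau)\le h_j/(2\tau)$. Since also $d_j\le1$, Lemma 2 yields
$$\mathbb E(d_U-\tau)_+\le\xi:=\frac{40J}{\log n}+70\,n^{-3/5}\log n .$$

We now pass from adjacent indices to all indices. Put
$$D_i:=\mathrm{TV}(q_U,q_i),\qquad Y:=\frac1n\sum_{i=1}^n(D_i-\tau)_+ .$$
On the event $\{U=u\}$ with $u\le m$, the sample $X_{u+1}$ is the $u$-th entry $S_u$ of $S$. Since $U$ is independent of $(\phi,S,X_U)$ and $D_U=0$,
$$\mathbb E(d_U-\tau)_+=\frac1n\sum_{u=1}^m\mathbb E\Big(\mathrm{TV}\big(q(\cdot\mid\phi,X_U),\,q(\cdot\mid\phi,S_u)\big)-\tau\Big)_+=\mathbb EY .$$
This identity does not require the algorithm to be symmetric in its inputs.

By convexity, $t_U\le\frac1n\sum_iD_i\le\tau+Y$. By the triangle inequality, $t_i\le D_i+t_U$. Hence
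$$(t_U-2\tau)_+\le Y,\qquad\frac1n\sum_i(t_i-2\tau)_+\le2Y .$$
Write $t_u\le2\tau+(t_u-2\tau)_+$. Use (4) on the first part and $|p_u-1/n|\le p_u+1/n$ on the second. Then
$$\Omega\le2\tau\sqrt{2A}+3\xi\le\frac A{\log n}+2\tau^2\log n+3\xi\le\frac{121J}{\log n}+212\,n^{-3/5}\log n .$$

Finally, $A,K\le J$, so
$$\frac{5K}{\log n}+8\sqrt{\frac{A+K}m}\le\frac{6J}{\log n}+\frac{32\log n}m .$$
For $n\ge16$ we have $n/m\le16/15$ and $32/m\le12\,n^{-3/5}$. Proposition 2 now gives Theorem 2 with $C=240$. $\square$

## E. Proof of Theorem 4

We give one example for each term of (3). In all four, $\mathcal X=[0,1]$ and the LV is scalar. In Examples 2–4, $\mathcal D$ is uniform on $[0,1]$.

**Example 1 (the term $n^{-1/2}$).** Let $\mathcal D$ be uniform on $\{0,1\}$. The encoder always outputs $\mathcal N(0,1)$, so $J=0$. The decoder outputs a majority value of $S$.

The gap equals $\mathbb E|Y|$, where $Y$ is the training mean minus $1/2$. We have $\mathbb EY^2=1/(4m)$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. By Hölder's inequality,
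$$\mathbb E|Y|\ge\frac{(\mathbb EY^2)^{3/2}}{(\mathbb EY^4)^{1/2}}\ge\frac1{\sqrt{12m}} .$$

**Example 2 (the term $b/\log n$).** Draw $\phi\in\{0,1\}$ independently of the data, with $\Pr(\phi=1)=\pi:=\min\{1,b/\log n\}$.

- If $\phi=0$, the encoder outputs $\mathcal N(0,1)$ and the decoder outputs $0$.
- If $\phi=1$, the encoder outputs $\mathcal N(x,\sigma^2)$. The decoder returns the training point nearest to $z$ if it is within distance $\sqrt\sigma$, and returns $0$ otherwise.

Then $A=0$ and $B\le J\le\pi\log n\le b$. Given $\phi=0$, the expected gap is zero. Given $\phi=1$, the training loss tends to $0$ as $\sigma\to0$. The test LV has density at most $1$, so it lies within $\sqrt\sigma$ of a training point with probability at most $2m\sqrt\sigma$. The test loss therefore tends to $\mathbb EX^2=1/3$. For small $\sigma$, the gap is at least $\pi/4$.

**Example 3 (the term $a$).** Retain each training point independently with probability $\delta:=1-e^{-a}$. Let $\phi\in\mathbb R^m$ be the sorted list of the $N$ retained points, padded with the value $-1$. The encoder outputs $\mathcal N(x,\sigma^2)$ if $x$ is retained and $\mathcal N(-1,\sigma^2)$ otherwise. The decoder clips $z$ to $[0,1]$.

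The samples are almost surely distinct. Given $X^n$, the likelihood of $\phi$ under $U=u$ is $\delta^N(1-\delta)^{m-N}$ if $X_u$ is not listed in $\phi$, and zero otherwise. Thus $p$ is uniform on the $n-N$ unlisted indices. These indices share one encoder distribution, so $B=0$. Moreover, $n-N$ is distributed as $1+\mathrm{Bin}(m,1-\delta)$, so
$$A=\mathbb E\log\frac n{n-N}\le\log\mathbb E\frac n{n-N}=\log\frac{1-\delta^n}{1-\delta}\le a .$$
As $\sigma\to0$, the test loss tends to $1/3$ and the training loss to $(1-\delta)/3$. For small $\sigma$, the gap is at least $\delta/4\ge\min\{a,1\}/8$.

**Example 4 (the product term).** Let $\varepsilon:=\sqrt{\min\{a,1\}/2}$ and $\eta:=\sqrt{\min\{b,1\}}$. Divide $[0,1]$ into $4m$ equal cells, and let $\kappa(x)$ be the cell containing $x$. Given $S$, draw independent signs $\phi_1,\dots,\phi_{4m}\in\{\pm1\}$. A sign has mean $\varepsilon$ if its cell contains a training point, and mean $0$ otherwise. Use
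$$q(\cdot\mid\phi,x)=\mathcal N\big(\eta\,\phi_{\kappa(x)}\,\mathrm{sign}(x-\tfrac12),\,1\big),\qquad g(z)=\mathbb 1\{z>0\}.$$

Comparison with $\mathcal N(0,1)$ gives $B\le\eta^2/2\le b$. To bound $A$, compare the law of $\phi$ with the law obtained by running the same mechanism on all of $X^n$. The latter does not depend on $U$, and the two product laws differ in at most one coordinate. Hence
$$A\le\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\big\|\,\mathrm{Ber}(\tfrac{1+\varepsilon}2)\big)=-\tfrac12\log(1-\varepsilon^2)\le\varepsilon^2\le a .$$

Let $\gamma:=\Pr(|\mathcal N(0,1)|\le\eta)\ge\eta/3$. Direct calculation gives
$$\ell_0(W,x)=\frac{x^2+(1-x)^2}2-\gamma\,\phi_{\kappa(x)}\,\big|x-\tfrac12\big| .$$
The subtracted term has expectation $\gamma\varepsilon/4$ at a training point. At a test point its expectation is at most $\gamma\varepsilon/8$, because the occupied cells have total mass at most $1/4$. The gap is therefore at least
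$$\frac{\gamma\varepsilon}8\ge\frac{\sqrt{\min\{a,1\}\min\{b,1\}}}{24\sqrt2}.$$

**Parts 1 and 2.** All four examples satisfy $A\le a$ and $B\le b$. The largest of their gaps is at least a constant times
$$\max\Big\{n^{-1/2},\ \min\{a,1\},\ \sqrt{\min\{a,1\}\min\{b,1\}},\ \min\{1,b/\log n\}\Big\}.$$
This maximum equals $1$ if $a\ge1$ or $b\ge\log n$. Otherwise it is at least a quarter of the sum in Part 2. This proves Part 2. Examples 1 and 2 with $b=j$ prove Part 1.

**Part 3.** Let $\mathcal X:=\{x\in[0,\infty)^d:\|x\|^2=1/2\}$. On this set, $\|x-y\|^2=1-2\langle x,y\rangle\le1$. Let $\mathcal D$ be uniform on the scaled basis vectors $e_1/\sqrt2,\dots,e_d/\sqrt2$, and use a constant encoder, so that $J=0$.

Let $\bar X$ be the training mean, and let the decoder output $g=\bar X/(\sqrt2\|\bar X\|)\in\mathcal X$. Inner products between samples are nonnegative, so $\|\bar X\|^2\ge1/(2m)$. Also $\|\mathbb EX\|^2=1/(2d)$. The gap is
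$$2\,\mathbb E\langle\bar X-\mathbb EX,g\rangle\ge\sqrt2\,\mathbb E\|\bar X\|-\sqrt2\,\|\mathbb EX\|\ge\frac1{\sqrt m}-\frac1{\sqrt d}.\qquad\square$$
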